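# A SERIES TEST FOR THE ALMOST SURE BOOTSTRAP OF THE MEAN

Claude

*Autonomous unpublished manuscript*

For resample sizes $m_n\to\infty$ with $m_n/n$ and $m_{n+1}/m_n$ bounded, we give necessary and sufficient conditions for the bootstrapped sum to converge in law a.s. to a nondegenerate limit, under arbitrary data-dependent centering and norming. For such sizes and nonrandom norming, $EX^2<\infty$ is necessary exactly when $\liminf n^{-1}\max_{i\le n}m_i>0$.

*AMS subject classifications.* Primary 60F05, 62E20; secondary 60F15.
*Key words and phrases.* Bootstrap of the mean, resample size, random normalization, series test.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. nondegenerate real random variables with law $P$ on a complete probability space, and let $P_n(\omega)=n^{-1}\sum_{i\le n}\delta_{X_i(\omega)}$. Given positive integers $m_n$, let $\hat S_n^\omega$ be the sum of $m_n$ independent variables with law $P_n(\omega)$, as in the bootstrap of Efron (1979). We ask when there are $A_n(\omega)>0$, $C_n(\omega)$ and a nondegenerate probability measure $\mu(\omega)$ such that

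$$\mathscr L\big(\hat S_n^\omega/A_n(\omega)-C_n(\omega)\big)\to_w\mu(\omega).\tag{1}$$

If $EX^2<\infty$, then (1) holds a.s. [Bickel and Freedman (1981); for $m_n=n$, also Singh (1981)]. Giné and Zinn (1989) proved the converse for $m_n=n$ and nonrandom increasing $A_n$. Their theorem has been extended in two directions. One keeps $m_n=n$ and allows random norming. Hall (1990), for convergence in probability, and Sepanski (1993), for a.s. convergence, showed that the only new possibility is a Poisson limit, produced by extremely heavy tails. The other direction varies $m_n$. With nonrandom norming, Arcones and Giné (1989, 1991) showed that finite variance remains necessary if $\inf m_n/n>0$. They also obtained a.s. convergence in stable domains of attraction for regular sequences $m_n=o(n/\log\log n)$, a rate that cannot be improved in general. [See Mason and Shao (2001) for the $t$-statistic, and Csörgő and Rosalsky (2003) for a survey.]

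In this note we decide the question for every law $P$, with arbitrary norming, assuming only that for some constant $L\ge1$,

$$m_n\to\infty,\qquad m_n\le Ln,\qquad m_{n+1}\le Lm_n.\tag{2}$$

No monotonicity is required, and $m_n/n$ may oscillate. Theorem 1 shows that there are exactly three ways for (1) to hold, each governed by a series test. The main one concerns the normal limit, where the admissible resample sizes depend on the tail of $X$. For example, if $\Pr\{|X|>x\}\sim x^{-2}$, every sequence $m_n=o(n)$ satisfying (2) works. Theorem 4 then identifies the sequences satisfying (2) for which the conclusion of Giné and Zinn survives. For $m_n=n$, Theorem 1 amounts to Sepanski's theorem combined with a criterion of Pruitt (1987), and that case is not claimed as new.

The use of the converse central limit theorem together with a zero–one law follows Giné and Zinn (1989). The exponential series below has the form of Prokhorov's (1959) criterion for the strong law of large numbers. The notation introduced here is kept throughout.

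## 2. Results and proofs.

Write $\tau(x)=(-1)\vee(x\wedge1)$, $q(x)=x^2\wedge1$ and $\nu f=\int f\,d\nu$. The resample sizes enter through

$$n_j=\min\{n:m_n\ge2^j\},\qquad k_j=n_j/2^j.$$

The function $x\mapsto Eq(X/x)$ is continuous on $(0,\infty)$. It decreases from $\Pr\{X\ne0\}$ to $0$, and does so strictly wherever it is below $\Pr\{X\ne0\}$. For large $t$ we can therefore define $b(t)$ by $t\,Eq(X/b(t))=1$. Put

$$b_j=b(2^j),\qquad \rho_j=2^j\Pr\{|X|>b_j\}\le1,$$

and, if $X$ is unbounded,

$$u_j^\pm=\Pr\{2^j<\pm X\le2^{j+1}\}/\Pr\{|X|>2^j\}.$$

Finitely many indices $j$ are discarded whenever convenient.

**Theorem 1.** *Let $X$ be nondegenerate and let $\{m_n\}$ satisfy (2). Let $\Omega_0$ be the set of $\omega$ for which (1) holds with some $A_n(\omega)>0$, some $C_n(\omega)$ and some nondegenerate $\mu(\omega)$. Then $\Pr(\Omega_0)=1$ if one of the following mutually exclusive conditions holds, and $\Pr(\Omega_0)=0$ otherwise.*

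**(N)** *$X$ is in the domain of attraction of the normal law, and*
$$\sum_j\rho_j^{\,1\vee\eta k_j}<\infty\quad\text{for every }\eta>0.$$

**(S)** *There are constants $a_n>0$, $c_n$ and a nondegenerate, nonnormal law $\mu$ such that $\mathscr L(\sum_{i\le m_n}X_i/a_n-c_n)\to_w\mu$, and*
$$\sum_je^{-\eta k_j}<\infty\quad\text{for every }\eta>0.$$

**(P)** *$m_n/n\to\lambda\in(0,\infty)$, $X$ is unbounded, $\sum_j(u_j^++u_j^-)^2<\infty$, and one of the series $\sum_ju_j^+$, $\sum_ju_j^-$ converges.*

*In all three cases (1) holds a.s. with $C_n=m_nP_n\tau(\cdot/A_n)$. Under (N) one can take $A_n=b(m_n)$, and the limit is normal. Under (S) one can take $A_n=a_n$, and the limit is a translate of $\mu$. Under (P) one can take $A_n=\max_{i\le n}|X_i|$, and the limit is the law of $\xi-\lambda$ or of $\lambda-\xi$, where $\xi$ is Poisson with mean $\lambda$. Under (P) no nonrandom norming works, even on a set of positive probability.*

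**Proof.** Let $\kappa_n=n/m_n$. By (2), for large $j$,

$$k_j\ge1/L,\qquad k_j/L\le\kappa_{n_j}\le k_j.\tag{3}$$

If $2^j\le m_n<2^{j+1}$, then $n\ge n_j$ and $\kappa_n\ge k_j/2$. Hence $k_j\to\infty$ if and only if $\kappa_n\to\infty$.

Let $V(x)=E(X^2\wedge x^2)$. Since $b_j^2=2^jV(b_j)$,

$$b_l^2\le2^{l-j}b_j^2,\qquad l\le j.\tag{4}$$

The difference $V(b_{j+1})-V(b_j)$ lies between $(b_{j+1}^2-b_j^2)\Pr\{|X|>b_{j+1}\}$ and $b_{j+1}^2\Pr\{|X|>b_j\}$. Thus

$$\rho_{j+1}/2\le1-V(b_j)/V(b_{j+1})\le2\rho_j.\tag{5}$$

In particular, $EX^2<\infty$ if and only if $\sum\rho_j<\infty$. The ratio $x^2\Pr\{|X|>x\}/V(x)$ equals $\rho_j$ at $b_j$ and is at most $2\rho_j$ on $[b_j,b_{j+1}]$. By Lévy's criterion, $X$ is therefore in the normal domain of attraction if and only if $\rho_j\to0$.

For $\sigma^2\ge0$ and a Lévy measure $\pi$, write $\nu_n\Rightarrow(\sigma^2,\pi)$ if $q\,d\nu_n\to_w\sigma^2\delta_0+q\,d\pi$ as finite measures. Fix a countable dense set of $s>0$ with $\pi\{-s,s\}=0$, and let $\mathscr F$ consist of $q$ and the indicators of $(s,\infty)$ and $(-\infty,-s)$ for these $s$. Then $\nu_n\Rightarrow(\sigma^2,\pi)$ means that $\nu_nq\to\sigma^2+\pi q$ and that $\nu_nf\to\pi f$ for the indicators $f\in\mathscr F$.

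We use the general central limit theorem in the following form [Gnedenko and Kolmogorov (1954), Section 25]. Consider an infinitesimal array whose $n$th row consists of $m_n$ independent variables with law $\nu_n/m_n$. Its row sums converge, after some centering, to a law with normal variance $\sigma^2$ and Lévy measure $\pi$ if and only if $\nu_nf\to\pi f$ for the indicators in $\mathscr F$ and

$$\nu_nq-(\nu_n\tau)^2/m_n\to\sigma^2+\pi q.$$

In that case the centering $\nu_n\tau$ may be used.

If $EX^2<\infty$, then (N) holds and (S) fails. So does (P), which makes the tail of $|X|$ slowly varying. Since $b(m)^2\sim mEX^2$, the theorem then follows from Theorem 2.1 of Bickel and Freedman (1981) and the last remark on centering. *For the rest of the proof we assume $EX^2=\infty$.*

**Lemma 2.** *Let $Q_n\to_wP$ be probability measures, let $A_n>0$, and set $\nu_n(B)=m_nQ_n(A_nB)$. Sums of $m_n$ independent variables with law $Q_n$, divided by $A_n$ and suitably centered, have a nondegenerate limit law if and only if $\nu_n\Rightarrow(\sigma^2,\pi)$ for some nonzero pair. In that case $A_n\to\infty$, and the limit has normal variance $\sigma^2$ and Lévy measure $\pi$.*

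**Proof of Lemma 2.** Both conditions force $A_n\to\infty$. Indeed, suppose that $A_n\le A$ along a subsequence. Then $\nu_nq\to\infty$ along it, which excludes the second condition. Under the first, the characteristic functions of the normalized sums have modulus at least $1/2$ on some interval $[0,t_0]$ for large $n$. Choose $u\in(0,t_0/A)$ with $|Ee^{iuX}|<1$. The modulus at $uA_n$ is $|\int e^{iux}dQ_n|^{m_n}\to0$, a contradiction.

So the array is infinitesimal, and it remains to show that $(\nu_n\tau)^2/m_n=o(\nu_nq)$. As in Lemma 2 of Giné and Zinn (1989), for every $a>0$,

$$|Q_n\tau(\cdot/A_n)|\le a/A_n+\big(Q_n\{|x|>a\}\,Q_nq(\cdot/A_n)\big)^{1/2}.$$

Moreover $A_n^2Q_nq(\cdot/A_n)\to\infty$, because $EX^2=\infty$. Divide by $(Q_nq(\cdot/A_n))^{1/2}$, and let $n\to\infty$ and then $a\to\infty$. □

The lemma uses only $m_n\to\infty$, so it also applies along subsequences. We apply it to $Q_n=P$ and, off a null set, to $Q_n=P_n(\omega)$. From now on

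$$\nu_n=\kappa_n^{-1}\sum_{i\le n}\delta_{X_i/A_n}.$$

*Step 1. A zero–one law.* If $\nu_n\Rightarrow(\sigma^2,\pi)\ne0$, then for all $s>0$,

$$m_nP_nq\big(\cdot/(sA_n)\big)\to g(s):=\sigma^2/s^2+\pi q(\cdot/s).\tag{6}$$

The function $g$ is continuous, tends to $0$ at infinity, and is strictly decreasing wherever it is below $g(0+)$. Consequently, for positive numbers $A_n'$,

$$m_nP_nq(\cdot/A_n')\to g(s)<g(0+)\quad\text{implies}\quad A_n'/A_n\to s.\tag{7}$$

For rational $\theta>0$, let $A_n^\theta$ solve $m_nP_nq(\cdot/A_n^\theta)=\theta$ if $m_nP_n\{x\ne0\}>\theta$, and let $A_n^\theta=1$ otherwise. This is a measurable symmetric function of $X_1,\dots,X_n$. Let $\Omega_\theta$ be the event that the measures $\nu_n$ formed with $A_n^\theta$ converge to a nonzero pair. By Lemma 2 and (7), $\Omega_0=\bigcup_\theta\Omega_\theta$ up to a null set. The event $\Omega_\theta$ and the limit on it are invariant under finite permutations of the $X_i$. By the Hewitt–Savage law, either $\Pr(\Omega_0)=0$, or there are random variables $A_n$ and a *nonrandom* pair such that

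$$\nu_n\Rightarrow(\sigma^2,\pi)\ne0\quad\text{a.s.}\tag{8}$$

*Step 2. Condition (N) is sufficient.* Let $\bar Y_n$ be the averages of i.i.d. copies of a variable $Y\in[0,1]$ with mean $p$, and let $\phi(v)=e^v-1-v$. The $\bar Y_n$ form a reversed martingale. Doob's inequality applied to $\exp(\pm\gamma N(\bar Y_n-p))$, $n\ge N$, gives for $\gamma,t>0$

$$\Pr\Big\{\sup_{n\ge N}|\bar Y_n-p|>t\Big\}\le2\exp\big(-N[\gamma t-E\phi(\gamma Y)]\big).\tag{9}$$

Likewise,

$$\Pr\Big\{\sup_{n\ge N}\bar Y_n>t\Big\}\le(ep/t)^{1\vee Nt}.\tag{10}$$

Here, for $0<p<t$, one takes $e^\gamma=t/p$ if $Nt\ge1$, and uses the $L^1$ maximal inequality otherwise. We also need the following inequality, checked separately for $x\ge2$ and $0\le x<2$:

$$(C\rho)^{1\vee x}\le C\rho^{1\vee(x/2)}\qquad(C\ge1,\ 0\le\rho\le C^{-2}).\tag{11}$$

Assume (N), take $A_n=b(m_n)$, and put

$$\Delta_j=2^j\sup_{n\ge n_j}P_n\{|x|>b_j\}.$$

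By (10), $\Pr\{\Delta_j>\eta\}\le(e\rho_j/\eta)^{1\vee\eta k_j}$, which is summable by (11). Hence $\Delta_j\to0$ a.s. If $2^j\le m_n<2^{j+1}$ and $s\ge1$ is a fixed integer, (4) gives

$$\nu_n\{|x|>2^{-s/2}\}\le m_nP_n\{|x|>b_{j-s}\}\le2^{s+1}\Delta_{j-s}\to0.$$

To obtain $\nu_n\Rightarrow(1,0)$ it remains to prove $\nu_nq\to1$. Let $V_n(y)=P_n(x^2\wedge y^2)$, so that $\nu_nq=V_n(A_n)/V(A_n)$. With $j$ and $s$ as above,

$$0\le V_n(A_n)-V_n(b_{j-s})\le2^{s+1}\Delta_{j-s}V(A_n),$$

and $V(b_{j-s})/V(A_n)\to1$ by (5). It therefore suffices to find, for each $\eta\in(0,1)$, an integer $s$ such that

$$\limsup_{j\to\infty}\ \sup_{n\ge n_{j+s}}|V_n(b_j)/V(b_j)-1|\le\eta\quad\text{a.s.}\tag{12}$$

Choose $s$ with $\eta2^s\ge32L$, and $l_0$ such that $\rho_l\le\eta^2/16$ for $l\ge l_0$. For $j>l_0$ let

$$Y=(X^2\wedge b_j^2-X^2\wedge b_{l_0}^2)/b_j^2.$$

Then $|V_n(b_j)/V(b_j)-1|\le2^j|\bar Y_n-EY|+b_{l_0}^2/V(b_j)$, and the last term tends to $0$. We apply (9) with

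$$\gamma=\tfrac14\min_{l_0\le l<j}2^{j-l-1}\log(1/\rho_l).$$

Put $v_l=\gamma2^{l+1-j}$ for $l_0\le l<j$. Then $\rho_l^{1/2}\le e^{-2v_l}$, so $\rho_l\le(\eta/4)e^{-2v_l}$. The variable $Y$ vanishes if $|X|\le b_{l_0}$. By (4), $\gamma Y\le v_l$ if $|X|\le b_{l+1}$, and always $\gamma Y\le v_{j-1}$. Using $\phi(v)\le v^2e^v/2$, we get

$$E\phi(\gamma Y)\le\sum_{l=l_0}^{j-1}2^{-l}\rho_l\phi(v_l)\le\gamma2^{-j}\frac\eta4\sum_{l=l_0}^{j-1}v_le^{-v_l}\le\gamma2^{-j}\frac\eta2 .$$

The last inequality holds because $ve^{-v}\le2\int_{v/2}^ve^{-t}dt$ and $v_{l+1}=2v_l$. Thus (9) yields

$$\Pr\Big\{\sup_{n\ge n_{j+s}}2^j|\bar Y_n-EY|>\eta\Big\}\le2\max_{l_0\le l<j}\rho_l^{\,\eta n_{j+s}2^{-l}/16}.$$

Now $n_{j+s}2^{-l}$ is at least $k_l$, and by (3) it is at least $2^{j+s-l}/L$. So the exponent is at least

$$\eta k_l/32+2^{j-l}\ge\big(1\vee(\eta k_l/32)\big)+j-l.$$

The sum of these probabilities over $j$ is therefore at most

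$$2\sum_{l\ge l_0}\rho_l^{\,1\vee(\eta k_l/32)}\sum_{j>l}2^{-(j-l)}<\infty.$$

This proves (12).

*Step 3. Condition (S) is sufficient.* Take $A_n=a_n$. By Lemma 2, $E\nu_n\Rightarrow(\sigma^2,\pi)$, the pair belonging to $\mu$. Fix $f\in\mathscr F$, a finite $K>\sup_nE\nu_nf$, and $\eta\in(0,K)$.

Divide the finite set $\{a_n:2^j\le m_n<2^{j+1}\}$ into at most $K/\eta+1$ groups, according to the value of $\lfloor2^jEf(X/a_n)/\eta\rfloor$. Let $a$ be the smallest or the largest member of a group, and let $Y=f(X/a)$. Then $EY\le K2^{-j}$, and $\phi(\gamma Y)\le\gamma^2Y$ for $\gamma=\eta/(2K)$. By (9),

$$\Pr\Big\{\sup_{n\ge n_j}2^j|\bar Y_n-EY|>\eta\Big\}\le2\exp\big(-\eta^2k_j/(4K)\big).\tag{13}$$

Since $f(x/a)$ is nonincreasing in $a$, the two extreme members of a group bracket all the others. Hence, outside an event of probability $4(K/\eta+1)\exp(-\eta^2k_j/(4K))$, we have $|\nu_nf-E\nu_nf|\le4\eta$ whenever $2^j\le m_n<2^{j+1}$. These probabilities are summable, so $\nu_n\Rightarrow(\sigma^2,\pi)$ a.s.

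For the converse statements we use the next lemma. Its second part is a classical device [cf. Baum, Katz and Stratton (1971)].

**Lemma 3.** (a) *If $0\le w_j\le1/2$ and $\sum_jw_j^{1\vee\eta k_j}=\infty$ for some $\eta>0$, then there is a set $J$ of indices such that $n_{j'}\ge2n_j$ for $j<j'$ in $J$, and $\sum_{j\in J}w_j^{1\vee(\eta k_j/2)}=\infty$.*

(b) *For $j$ in such a set $J$, let $\lfloor n_j/2\rfloor\le n_j'<n_j$. Let the event $F_j$ depend only on $\{X_i:i\le n_j'\}$, and $E_j$ only on $\{X_i:n_j'<i\le n_j\}$. If $\Pr(F_j)\ge1/2$ and $\sum_{j\in J}\Pr(E_j)=\infty$, then $\Pr\{E_j\cap F_j\text{ i.o.}\}\ge1/2$.*

**Proof of Lemma 3.** (a) Let $I_l=\{j:2^l\le n_j<2^{l+1}\}$, a finite set. For $j\in I_l$ we have $k_j\ge2^{l-j}>1/(2L)$. Hence $\sum_{j\in I_l}2^{1-\eta k_j/2}$ is bounded in $l$. Also

$$w_j^{1\vee\eta k_j}\le2^{1-\eta k_j/2}\,w_j^{1\vee(\eta k_j/2)}.$$

It follows that $\sum_l\max_{j\in I_l}w_j^{1\vee(\eta k_j/2)}=\infty$. Choose a maximizer from each nonempty $I_l$, and retain either the even or the odd values of $l$.

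(b) The $E_j$ are independent, and $F_j$ is independent of $\{E_{j'}:j'\ge j\}$. In any finite range of indices, decomposition according to the last $E_j$ that occurs gives $\Pr(\bigcup(E_j\cap F_j))\ge\frac12\Pr(\bigcup E_j)$. Now apply the second Borel–Cantelli lemma. □

*Step 4. If (8) holds with $\pi=0$, then (N) holds.* For $K,\delta>0$ consider the events

$$D_j(K,\delta)=\Big\{\sum_{i\le n_j}q(X_i/b_j)\le Kk_j,\quad Z_j\ge\delta k_j\Big\},\qquad Z_j=\#\{i\le n_j:|X_i|>b_j\}.$$

We claim that

$$\Pr\{D_j(K,\delta)\text{ i.o.}\}=0.\tag{14}$$

Let $n=n_j$. On $D_j(K,\delta)$, (3) gives $m_nP_nq(\cdot/b_j)\le KL$ and $m_nP_n\{|x|>b_j\}\ge\delta$. Choose $s$ with $\sigma^2/s^2>KL$. By (6), the first inequality forces $b_j>sA_n$ when $j$ is large. The second then gives $\nu_n\{|x|>s\}\ge\delta$. Since $\pi=0$, this can happen only finitely often, which proves (14).

Suppose that $\rho_j\ge c>0$ for infinitely many $j$. For these $j$, the binomial variable $Z_j$ has mean $\rho_jk_j\ge c/L$. The Paley–Zygmund inequality gives

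$$\Pr\{Z_j\ge ck_j/2\}\ge c':=c/(4(c+L)).$$

The sum in the definition of $D_j$ has mean $k_j$. By Markov's inequality, $\Pr(D_j(2/c',c/2))\ge c'/2$, contrary to (14). Thus $\rho_j\to0$.

Suppose next that $\sum\rho_j^{1\vee4\eta k_j}=\infty$ for some $\eta>0$. Lemma 3(a) provides $J$ with $\sum_{j\in J}\rho_j^{1\vee2\eta k_j}=\infty$. Put $r_j=1\vee\lfloor\eta k_j\rfloor$, so that

$$\eta k_j/2\le r_j\le(L+\eta)k_j.$$

Let $n_j'=\lfloor n_j/2\rfloor$, and let $F_j$ be the event $\sum_{i\le n_j'}q(X_i/b_j)\le k_j$. Then $\Pr(F_j)\ge1/2$. Let $E_j$ be the event that exactly $r_j$ of the $N=n_j-n_j'$ variables $X_i$, $n_j'<i\le n_j$, exceed $b_j$ in modulus, and that the sum of $q(X_i/b_j)$ over the other $N-r_j$ is at most $4k_j$.

For large $j$ we have $r_j\le N$ and $p:=\rho_j2^{-j}\le1/2$. Given the set of exceedances, the last sum has mean at most $k_j/(1-p)\le2k_j$. Since $\rho_jk_j/2\le Np\le k_j$,

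$$\Pr(E_j)\ge\frac12\binom N{r_j}p^{r_j}(1-p)^N\ge\frac12\Big(\frac{Np}{r_j}\Big)^{r_j}e^{-2Np}\ge(c\rho_j)^{r_j},\qquad c=\frac{e^{-4/\eta}}{4(L+\eta)}.$$

By (11) with $C=1/c$, we have $(c\rho_j)^{r_j}\ge c\rho_j^{1\vee2\eta k_j}$ for large $j$. So $\sum_{j\in J}\Pr(E_j)=\infty$. But $E_j\cap F_j\subset D_j(L+\eta+5,\eta/2)$, and Lemma 3(b) contradicts (14). Hence (N) holds.

*Step 5. If (8) holds with $\pi\ne0$ and $\kappa_n\to\infty$, then (S) holds.* Multiplying $A_n$ by a constant, we may assume that $\theta:=g(1)<g(0+)$. Set

$$a_n=b(m_n/\theta),\qquad\nu_n'=\kappa_n^{-1}\sum_{i\le n}\delta_{X_i/a_n},$$

so that $E\nu_n'q=\theta$. Each $f\in\mathscr F$ satisfies $f^2\le f\le C_fq$ for some constant $C_f$. Therefore $\operatorname{Var}(\nu_n'f)\le C_f\theta/\kappa_n\to0$.

Every subsequence thus has a further subsequence along which, a.s., $\nu_n'f-E\nu_n'f\to0$ for all $f\in\mathscr F$. Along it, (7) gives $a_n/A_n\to1$, whence $\nu_n'\Rightarrow(\sigma^2,\pi)$ and $E\nu_n'\Rightarrow(\sigma^2,\pi)$. Consequently $E\nu_n'\Rightarrow(\sigma^2,\pi)$ along the whole sequence. By Lemma 2 this is the first half of (S).

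Suppose that $\sum e^{-\eta k_j}=\infty$ for some $\eta>0$. We shall produce a subsequential limit of a different type. As $k_j\to\infty$, Lemma 3(a) with $w_j=1/e$ provides $J$ with $\sum_{j\in J}e^{-\eta k_j/2}=\infty$. Choose a $\pi$-continuity set $B=\{t<|x|\le t'\}$, $0<t<t'<\infty$, with $\pi(B)>0$. Choose $\varepsilon\in(0,1/2)$ with $4\varepsilon\pi(B)\le\eta$.

For $j\in J$ write $n=n_j$ and $n_j'=n-\lfloor\varepsilon n\rfloor$. Let $H_j$ be the event that $X_i/a_n\notin B$ for all $n_j'<i\le n$. Since $m_n\Pr\{X/a_n\in B\}\to\pi(B)$, for large $j$,

$$\Pr(H_j)\ge e^{-2\varepsilon\pi(B)\kappa_n}\ge e^{-\eta k_j/2}.$$

Given $H_j$, the variables in this block are i.i.d. with the law of $X$ conditioned on $X/a_n\notin B$. For $f\in\mathscr F$ let $\Lambda f=\lim E\nu_n'f$. The variance estimate above shows that

$$\kappa_n^{-1}\sum_{i\le n_j'}f(X_i/a_n)\to(1-\varepsilon)\Lambda f,\qquad \kappa_n^{-1}\sum_{n_j'<i\le n}f(X_i/a_n)\to\varepsilon\Big(\Lambda f-\int_Bf\,d\pi\Big),$$

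the first in probability and the second in conditional probability given $H_j$.

Enumerate $\mathscr F$. Let $F_j$ be the event that the first expression is within $1/l_j$ of its limit for the first $l_j$ functions. Let $E_j$ be the intersection of $H_j$ with the corresponding event for the second expression. If $l_j\to\infty$ slowly enough, then $\Pr(F_j)\ge1/2$ and $\Pr(E_j)\ge\Pr(H_j)/2$ for large $j$. By Lemma 3(b), with probability at least $1/2$ there is a subsequence along which

$$\nu_n'\Rightarrow(\sigma^2,\pi'),\qquad\pi'=\pi-\varepsilon\,\pi|_B.$$

Fix such an $\omega$ at which (8) holds and $P_n(\omega)\to_wP$. By Lemma 2 and the convergence of types theorem, $\pi'$ is the image of $\pi$ under $x\mapsto cx$ for some $c>0$. If $\pi$ has bounded support, then $c=1$, because $\pi$ and $\pi'$ have the same support. Otherwise,

$$\pi\{|x|>y/c\}=\pi'\{|x|>y\}=\pi\{|x|>y\}>0\qquad\text{for all }y\ge t'.$$

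Since $\pi\{|x|>y\}\to0$ as $y\to\infty$, iteration again gives $c=1$. This is impossible, as $\pi'\ne\pi$. Hence (S) holds.

*Step 6. The Poisson case.* Let $M_n\ge M_n'$ be the two largest of $|X_1|,\dots,|X_n|$. Suppose that (8) holds with $\pi\ne0$ and that $\kappa_n$ does not tend to infinity. Consider any subsequence along which $\kappa_n\to\kappa<\infty$; by (2), $\kappa>0$. Along it,

$$\sum_{i\le n}\delta_{X_i/A_n}\Rightarrow(\kappa\sigma^2,\kappa\pi)\quad\text{a.s.}$$

So $\kappa\pi$ is a sum of unit point masses. Let $x_1\ge x_2$ be the two largest moduli of its points, counted with multiplicity, with $x_2=0$ if there is only one point. Along the subsequence, a.s.,

$$M_n/A_n\to x_1>0,\qquad M_n'/A_n\to x_2,\qquad\sum_{i\le n}X_i^2/A_n^2\to W:=\kappa\sigma^2+\kappa\int x^2d\pi.$$

The last limit is (6) with $s>x_1$.

Let $R_n^{(i)}$ be the ratio of the sum of the squares to the largest square, computed from $X_1,\dots,X_n$ with $X_i$ omitted (and $0/0=1$). Since $X_1/A_n\to0$, we have $R_n^{(1)}\to R:=W/x_1^2$. We show that omitting either of the two largest observations gives the same limit in probability.

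Enlarge the probability space so that the pairs $(X_i,U_i)$ are i.i.d., $U_i$ is uniform on $(0,1)$, and $|X_i|$ is a nonincreasing function of $U_i$. Let $i_n$ and $i_n'$ index the smallest and second smallest of $U_1,\dots,U_n$. Since $U_i$ is independent of $R_n^{(i)}$, for $K,\delta>0$ and $n\ge K$,

$$\Pr\big\{|R_n^{(i_n)}-R|\vee|R_n^{(i_n')}-R|>\delta\big\}\le\Pr\{U_{i_n'}>K/n\}+K\Pr\{|R_n^{(1)}-R|>\delta\}.$$

The right side tends to $(1+K)e^{-K}$ along the subsequence, and $K$ is arbitrary. This proves the assertion.

On the other hand, $R_n^{(i_n')}\to(W-x_2^2)/x_1^2$, so $x_2=0$. Then $\sigma>0$ would give $R_n^{(i_n)}\to\infty$. We conclude that $\sigma=0$ and $\pi=\kappa^{-1}\delta_x$ for some $x\ne0$.

In particular $\kappa=1/\pi(\mathbb R)$ is the only finite limit point of $\{\kappa_n\}$. If $\limsup\kappa_n=\infty$, then $\kappa_n>2\kappa\ge\kappa_{n+1}$ for infinitely many $n$. By (2) these $\kappa_n$ lie in $(2\kappa,2L\kappa]$, which gives a second finite limit point. Hence $m_n/n\to\lambda=1/\kappa$, and

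$$\sum_{i\le n}X_i^2/M_n^2\to1\ \text{ a.s., and the term of largest modulus a.s. eventually has a fixed, nonrandom sign.}\tag{15}$$

Conversely, (15) and $m_n/n\to\lambda\in(0,\infty)$ give $\nu_n\Rightarrow(0,\lambda\delta_{\pm1})$ a.s. with $A_n=M_n$. This is the Poisson limit in the theorem.

We now translate (15) into the series in (P). Pruitt (1987) proved that for i.i.d. unbounded variables $Z_i$, the ratio of the term of largest modulus to $\sum_{i\le n}Z_i$ tends to $1$ a.s. if and only if $\sum w_l^2<\infty$, where

$$w_l=\Pr\{2^l<|Z_1|\le2^{l+1}\mid|Z_1|>2^l\}.$$

Take $Z_i=X_i^2$. Then $1-u_j^+-u_j^-=(1-w_{2j})(1-w_{2j+1})$. So the first assertion in (15) is equivalent to $\sum(u_j^++u_j^-)^2<\infty$.

Assume this, and let $t_j$ be the first $i$ with $|X_i|>2^j$. The events $B_j=\{-2^{j+1}\le X_{t_j}<-2^j\}$ have probabilities $u_j^-$. They are independent, because $(t_j,X_1,\dots,X_{t_j-1})$ determines $B_l$ for $l<j$ and is independent of $X_{t_j}$. If $B_j$ occurs, the term of largest modulus at time $t_j$ is negative. Conversely, $M_n'<M_n/2$ for large $n$, and then the term of largest modulus is $X_{t_j}$, where $2^j<M_n\le2^{j+1}$. Thus that term is eventually positive if and only if only finitely many $B_j$ occur. This has probability one if and only if $\sum u_j^-<\infty$. The other sign is symmetric, so (15) is equivalent to the conditions on $X$ in (P).

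Finally, suppose that (P) holds and that nonrandom norming constants $a_n$ work with positive probability. By convergence of types and the Hewitt–Savage law, $M_n/a_n\to c\in(0,\infty)$ a.s. for a constant $c$. Then a.s., for large $n$, exactly one of $|X_1|,\dots,|X_n|$ exceeds $ca_n/2$. But this event has probability of the form $np(1-p)^{n-1}$, which is at most $1/2$ for $n\ge2$. This contradiction is the binomial argument of Giné and Zinn (1989).

Steps 4–6 exhaust the possibilities in (8). The three conditions are exclusive because only (N) gives a normal limit, while $\kappa_n\to\infty$ under (S) and not under (P). □

We return to nonrandom norming. Say that *the bootstrap converges for $X$* if (1) holds on a set of positive probability with nonrandom $A_n$ and a nondegenerate limit. Under (2), Theorem 1 shows that this is equivalent to (N) or (S), and then a.s. convergence holds.

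**Theorem 4.** *Let $\{m_n\}$ satisfy (2).*

(a) *Every nondegenerate $X$ for which the bootstrap converges has $EX^2<\infty$ if and only if $\liminf n^{-1}\max_{i\le n}m_i>0$.*

(b) *The bootstrap converges for every $X$ in the normal domain of attraction if and only if $\sum e^{-\eta k_j}<\infty$ for some $\eta>0$.*

(c) *If $X$ is in the domain of attraction of a $p$-stable law, $p<2$, the bootstrap converges for $X$ if and only if $\sum e^{-\eta k_j}<\infty$ for every $\eta>0$.*

*Statements (b) and (c) remain true if random norming is allowed.*

**Proof.** (a) By the definition of $n_j$, the condition on $\{m_n\}$ is equivalent to $\sup k_j<\infty$. If it holds, (S) is impossible. Condition (N) with small $\eta$ then gives $\sum\rho_j<\infty$, that is, $EX^2<\infty$.

If $\sup k_j=\infty$, choose positive integers $j_l$ with $k_{j_l}\ge4^l$ and $j_{l+1}>j_l+l$. Put $i_l=j_l+l$. Let $X$ take the value $x_l=(l2^{i_l})^{1/2}$ with probability $x_l^{-2}$ for $l\ge1$, and the value $0$ otherwise. Then $EX^2=\infty$. Also $V(x_l)\ge l$, so $b_{i_l}\ge x_l$ for large $l$. Hence

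$$\rho_j\le2^{j-i_l+1}/l\le1/l\qquad\text{for }i_{l-1}\le j<i_l,$$

and in particular $\rho_j\to0$. In this range, the indices $j<j_l$ contribute at most $2^{1-l}$ to the series in (N). The remaining $l$ indices have $k_j\ge2^{j_l-j}k_{j_l}\ge2^l$, and contribute at most $l^{1-\eta2^l}$. So (N) holds.

(b) In the normal domain of attraction, (S) and (P) cannot hold. If $\sum e^{-\eta_0k_j}<\infty$ and $\rho_j\to0$, then for each $\eta>0$ we have $\rho_j^{1\vee\eta k_j}\le e^{-\eta_0k_j}$ eventually. So (N) holds.

Suppose instead that the series diverges for every $\eta$. Since $1\vee k_j\le Lk_j$, there is a nonincreasing sequence $\varepsilon_j\to0$, with $0<\varepsilon_j\le1/2$, such that $\sum\varepsilon_j^{1\vee k_j}=\infty$. Let $\varepsilon(x)=\varepsilon_j$ on $[2^j,2^{j+1})$, $j\ge0$, and define $X\ge1$ by

$$\Pr\{X>x\}=\frac{\varepsilon(x)}{x^2}\exp\Big(2\int_1^x\frac{\varepsilon(t)}t\,dt\Big),\qquad x\ge1.$$

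The right side is right continuous and decreases to $0$. Integration shows that $V(x)$ equals the exponential factor, so $V(x)\le x$. Hence $b_j\le2^j$ and $\rho_j=\varepsilon(b_j)\ge\varepsilon_j$. Thus $\rho_j\to0$, but (N) fails with $\eta=1$.

(c) Here (N) and (P) fail, and the first half of (S) holds. □

**Remark 5.** Assume (2). By (3), the condition in (b) holds if $m_n=O(n/\log\log n)$, and fails if $m_n\log\log n/n\to\infty$. The condition in (c) holds if $m_n=o(n/\log\log n)$, and fails if $\liminf m_n\log\log n/n>0$. This is the rate found by Arcones and Giné.

An individual law in the normal domain of attraction may tolerate much larger resamples. If $\Pr\{|X|>x\}\sim x^{-2}$, then $\rho_j\sim1/(j\log2)$, and (N) holds whenever $m_n/n\to0$, however slowly. The centering here is the winsorized mean of Theorem 1. We do not claim that the sample mean can replace it when $EX^2=\infty$.

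If $m_{n+1}/m_n\to1$, every large integer $t$ is asymptotic to a value of $m_n$. Lemma 2 then shows that the first half of (S) says exactly that $X$ is in the domain of attraction of a nonnormal stable law.

**Remark 6.** Neither bound in (2) can simply be omitted from Theorem 1. If $m_n/n\to\infty$, (1) holds a.s. with a normal limit for every nondegenerate $X$. Indeed, after centering at the sample mean and dividing by $m_n^{1/2}$ times the standard deviation of $P_n$, the summands are bounded by $(n/m_n)^{1/2}$.

If unbounded jumps are allowed, take $X$ in the domain of partial attraction of the normal law but outside its domain of attraction. Let $m_n$ run through a subsequence along which the sums are asymptotically normal, so slowly that $m_n\le n^{1/2}$ eventually. The estimate giving (13), applied to each $n$ separately, yields a normal limit a.s., although (N) fails. Theorem 1 gives no criterion for sequences with unbounded $m_{n+1}/m_n$, or for those with $m_n/n$ unbounded but not tending to infinity.
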